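\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\Sph}{\mathbb S}
\newcommand{\Rae}{\mathbb R_{\mathrm{an,exp}}}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\Pow}{Pow}
\DeclareMathOperator{\supp}{Supp}
\DeclareMathOperator{\rk}{rk}

\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}[lem]{Theorem}
\newtheorem{prop}[lem]{Proposition}
\newtheorem{rem}[lem]{Remark}
\newtheorem{exm}[lem]{Example}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\title{On the rate of convergence of Lloyd's algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lloyd's algorithm approximates a probability measure on $\R^d$ by a measure with $N$ atoms, whose weights are either free (optimal quantization) or equal (uniform quantization). Portales, Cazelles and Pauwels proved that its iterates converge for globally subanalytic densities with compact support, assumed convex in the first case. They left the rate open. We remove both conditions on the support and prove a rate. For every globally subanalytic density with finite second moment, the quantized measures converge, and the atoms which keep a positive mass converge like a negative power of the $k$-th iterated logarithm of the iteration count, where $k=(N-1)(d+1)-1$. The rate is polynomial for analytic densities truncated to polytopes, ellipsoids or compact planar semi-algebraic sets. In general, iterated logarithms cannot be avoided: for $N=2$, where $k=d$, at least $d-5$ of them are needed, even for uniform measures on semi-algebraic convex bodies. The upper bounds rest on a Kurdyka-\L{}ojasiewicz inequality with an explicit desingularizing function, which remains valid when atoms collide or escape to infinity.
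\end{abstract}

\section{Introduction}

Quantization replaces a probability measure $\mu$ on $\R^d$ by a nearby measure carried by $N\geq 2$ points $Y=(y_1,\ldots,y_N)$. We measure the error with the $2$-Wasserstein distance $W_2$. In \emph{optimal quantization} the weights range over the unit simplex $\Delta_N$, and one minimizes
\begin{equation}\label{eq:G}
G_N(Y)=\min_{\pi\in\Delta_N}\frac12W_2^2\Big(\mu,\sum_{i=1}^N\pi_i\delta_{y_i}\Big)=\frac12\int\min_i\|x-y_i\|^2\,d\mu(x).
\end{equation}
In \emph{uniform quantization} the weights are equal, and one minimizes
\begin{equation}\label{eq:F}
F_N(Y)=\frac12W_2^2\Big(\mu,\frac1N\sum_{i=1}^N\delta_{y_i}\Big).
\end{equation}
For both problems, Lloyd's method \cite{Lloyd} assigns a cell to each point, moves the point to the barycenter of its cell, and repeats. This paper studies how fast the resulting sequence $(Y_n)_{n\ge0}$ converges.

\paragraph{Lloyd-type algorithms.}
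On the line, Kieffer \cite{Kieffer} obtained a geometric rate under a log-concavity condition. In higher dimension, the classical results describe accumulation points. We refer to \cite{DFG,DEJ,EJR} for $G_N$, to Pag\`es and Yu \cite{PY} for unbounded convex supports, and to \cite{MSS} for $F_N$.

The closest work is that of Portales, Cazelles and Pauwels \cite[Theorems 2.3 and 2.5]{PCP}. They prove that the whole sequence converges if $\mu$ has a globally subanalytic density and a compact support, which for $G_N$ must also be convex. Their approach has since been applied to the sliced Wasserstein distance \cite{Vauthier}, and the second order regularity of $F_N$ has been studied in \cite{GGZ}. To our knowledge, no rate has been given at the level of generality of \cite{PCP}. Section 4.2.4 of that paper considers two routes to a rate, through a desingularizing function of power type or of logarithmic type, and leaves open whether either exists.

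We show that in general neither does, and we identify the scale that replaces them. Write $L_0(s)=s$ and $L_{k+1}(s)=\log L_k(s)$. Our results are the following.
\begin{itemize}
\item For every globally subanalytic density with finite second moment, and every initialization by distinct points, the quantized measures converge. Their atoms converge at rate $L_k(n)^{-\gamma}$, with $k=(N-1)(d+1)-1$ and some $\gamma>0$, except possibly for atoms whose mass tends to zero. There are no such exceptions for uniform quantization, nor in the setting of \cite{PCP}.
\item For the usual piecewise analytic densities, the rate improves to $n^{-\gamma}$.
\item For $N=2$ and the uniform measure on a semi-algebraic convex body, the error can be as large as a constant times $(\log n)^{-1/2}$ when $d\geq3$. When $d\geq6$, it can be as large as a constant times $L_{2\lfloor d/2\rfloor-4}(n)^{-1/2}$, for an open set of initializations.
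\end{itemize}

\paragraph{Rates for gradient sequences and rigidity of quantization losses.}
We take two ideas from \cite{PCP}. The first is that the losses are built from log-analytic functions, by the integration theorems of \cite{CLR,CM}. The second is to exploit this through a Kurdyka-\L{}ojasiewicz (KL) inequality \cite{Kurdyka}. Passing from such an inequality to finite length and to rates is classical \cite{AMA,AB}.

Functions definable in $\Rae$ are bounded at infinity by iterated exponentials \cite{DM94}, and \L{}ojasiewicz inequalities in that scale are known in Pfaffian geometry \cite{Lion}. Definability alone does not bound the number of iterations. We bound it by the dimension of the space of power diagrams, whatever the density. To do so, we apply to Kurdyka's curve of minimal slope a valuation count of the kind introduced by Wilkie \cite{Wilkie} and used in \cite{DM94}. The lower bounds rely on classical formulas for the spherical Radon transform \cite{GW,Groemer}, which let us prescribe the loss exactly along a sphere.

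\paragraph{Organization of the paper and notations.}
Section \ref{sec:main} states the results. Section \ref{sec:conv} derives the upper bounds from a KL inequality, which is proved in Section \ref{sec:rigid}. Section \ref{sec:slow} constructs the slow sequences.

Throughout, \emph{subanalytic} means globally subanalytic, that is, definable in $\R_{\mathrm{an}}$, and \emph{definable} means definable in $\Rae$; see \cite{DM96}. We write $D_N$ for the set of $Y\in(\R^d)^N$ having two equal points, and $Y_n=(y_1^n,\ldots,y_N^n)$. The letters $c,C$ denote positive constants which may change from line to line, and $A\asymp B$ means $cB\le A\le CB$.

\section{Main results}\label{sec:main}

\subsection{Assumptions on the target measure}

\begin{assumption}\label{ass:sub}
The probability measure $\mu$ has a subanalytic density $f$ and a finite second moment.
\end{assumption}

The support may be unbounded or disconnected. For instance, finite mixtures of Student distributions with integer degrees of freedom greater than $2$ are allowed.

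Polynomial rates require more structure. Call a set \emph{elementary} if it has the form $Q\cap\{\rho\le0\}$, where $Q$ is a compact convex polytope and $\rho$ is analytic, with positive definite Hessian, on a neighborhood of $Q$.

\begin{assumption}\label{ass:an}
The probability measure $\mu$ has a density given by a finite sum $f=\sum_l f_l\one_{A_l}$, where $A_l$ is compact and $f_l$ is analytic on a neighborhood of $A_l$. Either all the $A_l$ are elementary, or $d=2$ and all the $A_l$ are subanalytic.
\end{assumption}

\begin{exm}
Polytopes are elementary (take $\rho=\|x\|^2-R^2$ with $R$ large), and so are ellipsoids. Assumption \ref{ass:an} thus covers piecewise polynomial densities on finite meshes, including images, and Gaussian mixtures truncated to a box or a ball, in any dimension. In the plane, it covers analytic densities truncated to any compact semi-algebraic set.
\end{exm}

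Assumption \ref{ass:an} implies Assumption \ref{ass:sub}. In Sections \ref{sec:main} to \ref{sec:rigid} we set
\begin{equation}\label{eq:k}
\kappa=(N-1)(d+1)-1,\qquad
k=\begin{cases}0&\text{if Assumption \ref{ass:an} holds,}\\ \kappa&\text{otherwise.}\end{cases}
\end{equation}
The exponent $\gamma$ and the constants below may depend on $\mu$, $N$ and $Y_0$.

\subsection{Optimal quantization}

The Voronoi cells of $Y$ are $V_i(Y)=\{x:\|x-y_i\|<\|x-y_j\|\text{ for all }j\neq i\}$. From $Y_0\notin D_N$, Lloyd's algorithm sets
\begin{equation}\label{eq:lloydG}
y_i^{n+1}=\frac1{\mu(V_i(Y_n))}\int_{V_i(Y_n)}x\,d\mu(x),
\end{equation}
with the usual convention $y_i^{n+1}=y_i^n$ when the cell has no mass \cite{PY}. The barycenter of a measure carried by an open convex set belongs to that set. Hence $y_i^{n+1}\in V_i(Y_n)$, and $Y_{n+1}\notin D_N$.

\begin{thm}\label{th:opt}
Let $\mu$ satisfy Assumption \ref{ass:sub}, let $k$ be as in \eqref{eq:k}, and let $(Y_n)$ be given by \eqref{eq:lloydG}. There are $\gamma>0$, a nonempty set $I\subset\{1,\ldots,N\}$ and distinct points $Z=(y_i^*)_{i\in I}$ with the following properties.
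\begin{enumerate}
\item[(i)] For $i\in I$, we have $\mu(V_i(Y_n))\to\mu(V_i(Z))>0$, the point $y_i^*$ is the barycenter of $V_i(Z)$, and
\[
\|y_i^n-y_i^*\|\le\sum_{l\ge n}\|y_i^{l+1}-y_i^l\|=O\big(L_k(n)^{-\gamma}\big).
\]
\item[(ii)] For $j\notin I$, we have $\mu(V_j(Y_n))\to0$, and $(y_j^n)$ has no accumulation point in $\supp\mu$.
\item[(iii)] We have $I=\{1,\ldots,N\}$ if $\supp\mu$ is compact and convex and $Y_0\in(\supp\mu)^N$. The same holds for any support if $G_N(Y_0)<\inf G_{N-1}$.
\end{enumerate}
In particular, $\sum_i\mu(V_i(Y_n))\delta_{y_i^n}$ converges weakly to $\sum_{i\in I}\mu(V_i(Z))\delta_{y_i^*}$.
\end{thm}

\begin{rem}
The first case of (iii) is the setting of \cite[Theorem 2.3]{PCP}, and the second is the splitting condition of \cite{PY}. In general one must allow $I\ne\{1,\ldots,N\}$: consider the uniform measure on $[-3,-2]\cup[2,3]$ and $Y_0=(-5/2,0,5/2)$. We do not claim that the points with indices outside $I$ converge.
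\end{rem}

\subsection{Uniform quantization}

For $Y\notin D_N$ and $w\in\R^N$, the open power cells are
\[
\Pow_i(Y,w)=\{x:\|x-y_i\|^2-w_i<\|x-y_j\|^2-w_j\text{ for all }j\ne i\}.
\]
We use two standard facts \cite[Chapters 5 and 9]{Villani}. The map sending each $\Pow_i(Y,w)$ to $y_i$ is the unique optimal transport from $\mu$ to its image measure. Moreover, there is a vector $w(Y)$ for which all the cells have mass $1/N$. From $Y_0\notin D_N$, Lloyd's algorithm sets
\begin{equation}\label{eq:lloydF}
Y_{n+1}=B_N(Y_n),\qquad B_N(Y)=\Big(N\int_{\Pow_i(Y,w(Y))}x\,d\mu(x)\Big)_{i=1,\ldots,N}\notin D_N.
\end{equation}

\begin{thm}\label{th:unif}
Let $\mu$ satisfy Assumption \ref{ass:sub} and let $k$ be as in \eqref{eq:k}. The sequence \eqref{eq:lloydF} converges to a fixed point $Y^*\notin D_N$ of $B_N$, and for some $\gamma>0$,
\[
\|Y_n-Y^*\|\le\sum_{l\ge n}\|Y_{l+1}-Y_l\|=O\big(L_k(n)^{-\gamma}\big).
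\]
\end{thm}

\subsection{Sharpness of the rates}

\begin{thm}\label{th:slow}
Let $N=2$ and let $p\ge2$ be an integer. In each case below, there is a semi-algebraic convex body $K\subset\R^d$, with $\mathcal C^p$ boundary of positive curvature, such that the statement holds for the uniform measure on $K$ and for each of the algorithms \eqref{eq:lloydG} and \eqref{eq:lloydF}.
\begin{enumerate}
\item[(i)] If $d\ge3$, some Lloyd sequence starting in $K^2$ converges to a point $Y^*$ and satisfies $\|Y_n-Y^*\|\ge c(\log n)^{-1/2}$ for all large $n$.
\item[(ii)] If $d\ge6$, the loss has a local minimizer $Y^*$ such that, for all $Y_0$ in a nonempty open subset of $K^2$, we have $Y_n\to Y^*$ and
\[
\|Y_n-Y^*\|\ge c\,L_{2\lfloor d/2\rfloor-4}(n)^{-1/2}\qquad\text{for all large }n.
\]
\end{enumerate}
\end{thm}

For $N=2$ we have $\kappa=d$. The smallest number of logarithms valid for all measures satisfying Assumption \ref{ass:sub} therefore lies between $d-5$ and $d$. Part (i) also shows two limits of the polynomial rate. The planar case of Assumption \ref{ass:an} does not extend to $d=3$, and analytic boundaries cannot be replaced by semi-algebraic $\mathcal C^p$ ones.

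\section{Convergence of the iterates of Lloyd's algorithms}\label{sec:conv}

We treat both algorithms together, under Assumption \ref{ass:sub}. We write $E=G_N$ in the \emph{optimal case} and $E=F_N$ in the \emph{uniform case}.

\subsection{A compact state space}

The cells do not depend continuously on $Y$ at collisions, so we record them as separate variables. For $Y\notin D_N$ and $w\in\R^N$, define $a(Y,w)=(a_{ij})_{i\ne j}$ by
\begin{equation}\label{eq:a}
a_{ij}=\frac{p_i-p_j}{\|p_i-p_j\|}\in\Sph^d,\qquad p_i=(2y_i,\,w_i-\|y_i\|^2)\in\R^{d+1}.
\end{equation}
Let $\mathcal A$ be the closure of the set of all these families. It is compact and semi-algebraic. Since $a(Y,w)$ depends only on $(p_2-p_1,\ldots,p_N-p_1)$ up to a positive factor,
\begin{equation}\label{eq:dimA}
\dim\mathcal A\le\kappa.
\end{equation}
For $a\in\mathcal A$, put
\[
P_i(a)=\{x:\langle a_{ij},(x,1)\rangle>0\text{ for all }j\ne i\},\qquad m_i(a)=\mu(P_i(a)).
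\]
These cells are open, convex and pairwise disjoint, and $P_i(a(Y,w))=\Pow_i(Y,w)$. If $a^l\to a$, then $\one_{P_i(a^l)}\to\one_{P_i(a)}$ outside finitely many hyperplanes. So the $m_i$ are continuous and sum to $1$ on $\mathcal A$. Define
\[
H(Y,a)=\frac12\sum_i\int_{P_i(a)}\|x-y_i\|^2d\mu,\qquad
g_i(Y,a)=\nabla_{y_i}H(Y,a)=\int_{P_i(a)}(y_i-x)\,d\mu .
\]

Let $a_n=a(Y_n,0)$ in the optimal case and $a_n=a(Y_n,w(Y_n))$ in the uniform case. Then $E\le H(\cdot,a_n)$, with equality at $Y_n$, and $Y_{n+1}$ minimizes the quadratic function $H(\cdot,a_n)$. This gives the classical descent inequality
\begin{equation}\label{eq:descent}
E(Y_n)-E(Y_{n+1})\ge\frac12\delta_n^2,\qquad
\delta_n:=\Big(\sum_im_i(a_n)\|y_i^{n+1}-y_i^n\|^2\Big)^{1/2}.
\end{equation}

Let $\overline{\R^d}$ be the compactification of $\R^d$ identified with the closed unit ball through the semi-algebraic map $y\mapsto y/\sqrt{1+\|y\|^2}$. Points at infinity are at distance $+\infty$ from every $x\in\R^d$, which extends $G_N$ and the $V_i$. We define a compact set $X\subset(\overline{\R^d})^N\times\mathcal A$ containing all the $(Y_n,a_n)$.
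\begin{itemize}
\item In the optimal case, $G_N(Y_n)$ is bounded, so $\min_i\|y_i^n\|\le R$ for some $R$ and all $n$. Let $X$ be the closure of $\{(Y,a(Y,0)):Y\notin D_N,\ \min_i\|y_i\|\le R\}$.
\item In the uniform case, $\|y_i^n\|^2\le N\int\|x\|^2d\mu$ for $n\ge1$, so $\max_i\|y_i^n\|\le R$ for some $R$ and all $n$. Take the closure of $\{(Y,a(Y,w)):Y\notin D_N,\ \max_i\|y_i\|\le R,\ w\in\R^N\}$, and let $X$ be the subset where all the $m_i$ equal $1/N$.
\end{itemize}
For $(Y,a)\in X$ we have
\begin{equation}\label{eq:dom}
x\in P_i(a)\quad\Longrightarrow\quad\|y_i\|\le2\|x\|+R.
\end{equation}
This is clear in the uniform case. For Voronoi cells it follows from $\|x-y_i\|\le\|x\|+R$, and it passes to the closure because $x\in P_i(a)$ is an open condition on $a$. In particular, points at infinity have empty cells, and we omit their indices from all sums.

By Lemma \ref{lem:moment} below, $\mu$ has a finite moment of order $2+2\varepsilon$ for some rational $\varepsilon>0$. On $X$, define the weighted slope
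\[
S(Y,a)=\Big(\sum_i(1+\|y_i\|^2)^{1+\varepsilon}\|g_i(Y,a)\|^2\Big)^{1/2}.
\]

\begin{lem}\label{lem:X}
The following statements hold.
\begin{enumerate}
\item[(i)] $H$ and $S$ are continuous on $X$.
\item[(ii)] If $(Y,a)\in X$, then $E(Y)=H(Y,a)$. Moreover $E(Y')\le H(Y',a)$ for every $Y'$ whose finite points have the same indices as those of $Y$.
\item[(iii)] There is $C_0>0$ such that $S(Y_n,a_n)\le C_0\delta_n$ for all $n$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) Along a convergent sequence in $X$, the integrands of $H$ and of $(1+\|y_i\|^2)^{(1+\varepsilon)/2}g_i$ converge almost everywhere. By \eqref{eq:dom} they are dominated by $C(1+\|x\|)^{2+\varepsilon}$.

(ii) In the optimal case, $x\in P_i(a)$ implies $\|x-y_i\|=\min_j\|x-y_j\|$, by passing to the limit. In the uniform case, the identity $H(Y,a)=\frac12W_2^2(\mu,\sum_im_i(a)\delta_{y_i})$ holds for $a=a(Y,w)$ and extends by continuity. This proves the equality. The inequality holds because sending $P_i(a)$ to $y_i'$ is an admissible transport.

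(iii) We have $g_i(Y_n,a_n)=m_i(a_n)(y_i^n-y_i^{n+1})$. By \eqref{eq:dom},
\[
m_i(a_n)(1+\|y_i^n\|^2)^{1+\varepsilon}\le C\int(1+\|x\|)^{2+2\varepsilon}d\mu<\infty. \qedhere
\]
\end{proof}

\subsection{KL inequality}

The next theorem is the main tool. It is proved in Section \ref{sec:rigid}.

\begin{thm}\label{th:KL}
Let $k$ be as in \eqref{eq:k} and let $E_*\in\R$. There are $\gamma\in(0,1)$ and $\eta>0$ such that $\Psi(t)=L_k(1/t)^{-\gamma}$ is increasing and concave on $(0,\eta)$, and
\[
\Psi'(H-E_*)\,S\ge1\qquad\text{on }X\cap\{E_*<H<E_*+\eta\}.
\]
\end{thm}

\begin{lem}\label{lem:length}
There is $\gamma>0$ such that $\sum_{l\ge n}\delta_l=O(L_k(n)^{-\gamma})$.
\end{lem}

\begin{proof}
Let $E_*=\lim E(Y_n)$ and $r_n=E(Y_n)-E_*$. If some $r_n$ vanishes, then $\delta_l=0$ for $l\ge n$. Otherwise Theorem \ref{th:KL} and Lemma \ref{lem:X} give $C_0\delta_n\Psi'(r_n)\ge1$ for large $n$. By concavity and \eqref{eq:descent},
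\[
\Psi(r_n)-\Psi(r_{n+1})\ge\frac12\Psi'(r_n)\delta_n^2\ge\frac{\delta_n}{2C_0},
\]
so $\sum_{l\ge n}\delta_l\le2C_0\Psi(r_n)$. Concavity also gives $r_n\Psi'(r_n)\le\Psi(r_n)$. Hence
\[
\frac1{r_{n+1}}-\frac1{r_n}\ge\frac{\delta_n^2}{2r_n^2}\ge\frac1{2C_0^2\Psi(r_n)^2}\longrightarrow+\infty .
\]
For large $n$ we thus have $r_n\le1/n$, and $\Psi(r_n)\le L_k(n)^{-\gamma}$.
\end{proof}

From now on in this section, $E_*=\lim E(Y_n)$. By Lemma \ref{lem:X}, every accumulation point $(Y,a)\in X$ of $(Y_n,a_n)$ satisfies $E(Y)=E_*$ and $S(Y,a)=0$. Therefore
\begin{equation}\label{eq:bary}
m_i(a)>0\quad\Longrightarrow\quad y_i\text{ is the barycenter of }P_i(a),\text{ and }y_i\in P_i(a).
\end{equation}

\subsection{Lloyd's sequence for optimal quantization}

Lemma \ref{lem:length} controls a point only while its mass stays away from zero. We show that this holds eventually for every point which has positive mass at one accumulation point.

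\begin{proof}[Proof of Theorem \ref{th:opt}]
We first check that every accumulation point $(Y,a)$ satisfies
\begin{equation}\label{eq:incl}
m_i(a)>0\quad\Longrightarrow\quad P_i(a)\subset V_i(Y).
\end{equation}
Let $j\ne i$ with $y_j$ finite. By continuity, the affine function $\langle a_{ij},(\cdot,1)\rangle$ vanishes at $(y_i+y_j)/2$. It is positive at $y_i$ by \eqref{eq:bary}, so $y_j\ne y_i$. Then $a_{ij}$ is given by \eqref{eq:a} with $w=0$, and \eqref{eq:incl} follows.

Fix an accumulation point $(Y^*,a^*)$. Let $I=\{i:m_i(a^*)>0\}$ and $Z=(y_i^*)_{i\in I}$. These points are distinct by \eqref{eq:bary}. For $i\in I$ we have $P_i(a^*)\subset V_i(Z)$. Since the masses sum to $1$, these two sets agree up to a $\mu$-null set. Thus $y_i^*$ is the barycenter of $V_i(Z)$, and $G_{|I|}(Z)=E_*$.

\emph{Claim: if $(Y,a)$ is an accumulation point with $(y_i)_{i\in I}=Z$, then $m_j(a)=m_j(a^*)$ for all $j$, and $y_j\notin\supp\mu$ for $j\notin I$.}

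Indeed, $G_N(Y)=E_*=G_{|I|}(Z)$ implies
\begin{equation}\label{eq:nogain}
\min_{1\le j\le N}\|x-y_j\|=\min_{i\in I}\|x-y_i\|\qquad\text{for $\mu$-almost every }x.
\end{equation}
For $j\notin I$ this gives $\mu(V_j(Y))=0$, so $m_j(a)=0$ by \eqref{eq:incl}. For $i\in I$, \eqref{eq:incl} gives $m_i(a)\le\mu(V_i(Z))=m_i(a^*)$, and equality follows by summing. In particular $V_i(Y)\ne\emptyset$ for $i\in I$, so no $y_j$ with $j\notin I$ is a point of $Z$. If such a $y_j$ is finite, the equality in \eqref{eq:nogain} fails on a neighborhood of $y_j$, which is therefore $\mu$-null. The claim is proved.

Write $Z_n=(y_i^n)_{i\in I}$ and $\ell=\frac12\min_{i\in I}m_i(a^*)$. By the claim and the compactness of $X$, there are $r>0$ and $n_0$ such that
\[
n\ge n_0\ \text{ and }\ \|Z_n-Z\|\le r\quad\Longrightarrow\quad\min_{i\in I}m_i(a_n)\ge\ell .
\]
For such $n$ we have $\|Z_{n+1}-Z_n\|\le\delta_n/\sqrt\ell$. Choose $n_1\ge n_0$ with $\|Z_{n_1}-Z\|\le r/2$ and $\sum_{l\ge n_1}\delta_l\le r\sqrt\ell/2$. By induction, $\|Z_n-Z\|\le r$ for all $n\ge n_1$. Lemma \ref{lem:length} now shows that $(Z_n)$ converges, with the length estimate in (i). Its limit is its accumulation point $Z$.

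The claim then applies to every accumulation point, which gives (ii) and the rest of (i). In the first case of (iii), the iterates stay in the compact set $(\supp\mu)^N$, so (ii) leaves no index outside $I$. In the second case, $G_{|I|}(Z)=E_*<\inf G_{N-1}$ forces $|I|=N$.
\end{proof}

\subsection{Lloyd's sequence for uniform quantization}

\begin{proof}[Proof of Theorem \ref{th:unif}]
Here $\|Y_{n+1}-Y_n\|=\sqrt N\delta_n$, so Lemma \ref{lem:length} gives convergence to some $Y^*$ at the stated rate. Let $a$ be an accumulation point of $(a_n)$. By \eqref{eq:bary}, the $y_i^*$ are the barycenters of the disjoint cells $P_i(a)$ and belong to them. Hence $Y^*\notin D_N$. Since $H(Y^*,a)=F_N(Y^*)$, sending $P_i(a)$ to $y_i^*$ is an optimal transport. Its uniqueness gives $B_N(Y^*)=Y^*$.
\end{proof}

\section{Quantitative rigidity of quantization losses}\label{sec:rigid}

\subsection{O-minimal structures and growth of germs}

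The structures $\R_{\mathrm{an}}$ and $\Rae$ are o-minimal and admit analytic cell decomposition \cite{DM94,DM96}. Subanalytic germs in one variable have convergent Puiseux expansions. We need two further results. A function is \emph{constructible} if it is a polynomial in subanalytic functions and in logarithms of positive subanalytic functions.

\begin{prop}[{\cite[Theorem 1.3]{CM}}]\label{prop:CM}
Let $\phi(\lambda,x)$ be constructible on $\Lambda\times\R^d$, with $\Lambda$ subanalytic. If $\phi(\lambda,\cdot)$ is integrable for every $\lambda$, then $\lambda\mapsto\int\phi(\lambda,x)dx$ is constructible.
\end{prop}

In particular, the \emph{cell moments}
\[
a\in\mathcal A\longmapsto\int_{P_i(a)}x^\beta d\mu(x),\qquad|\beta|\le2,
\]
are constructible. Once the indices of the finite points are fixed, $H$ and $S^2$ are polynomials in the cell moments with semi-algebraic coefficients. So $X$, $H$ and $S$ are definable.

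\begin{lem}\label{lem:moment}
Under Assumption \ref{ass:sub}, $\mu$ has a finite moment of some order greater than $2$.
\end{lem}

\begin{proof}
The function $T(s)=\mu(\|x\|>s)$ is constructible. By Puiseux expansion, either it vanishes for large $s$, or $T(s)\sim cs^{-\alpha}(\log s)^l$ for some $\alpha$ and some integer $l\ge0$. In the latter case, $\int^\infty sT(s)ds<\infty$ forces $\alpha>2$.
\end{proof}

Let $z(t)$ be the germ at $0^+$ of a definable curve. We denote by $\langle z\rangle$ the ordered field of germs $\phi(z(t))$ with $\phi$ subanalytic. Its positive elements, modulo those with a finite nonzero limit, form a $\mathbb Q$-vector space under multiplication and rational powers. This is its value group, and we write $\rk\langle z\rangle$ for its dimension. The valuation inequality for $\R_{\mathrm{an}}$ gives the following bound.

\begin{prop}[{\cite[Section 3]{DMM}, \cite{D97}}]\label{prop:val}
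If $z(t)$ lies in a subanalytic set of dimension $e$ for small $t$, then $\rk\langle z\rangle\le e$.
\end{prop}

\subsection{Subanalyticity of the cell moments}

\begin{prop}\label{prop:sub}
Under Assumption \ref{ass:an}, the cell moments are subanalytic.
\end{prop}

Below, a polyhedron is given by a fixed number of affine inequalities and is parametrized by their coefficients. Its intersection with a fixed polytope splits, up to null sets, into boundedly many simplices whose vertices are semi-algebraic in these coefficients. To see this, sort the parameters by combinatorial type and use the barycentric subdivision.

\begin{lem}\label{lem:convex}
Let $\Lambda$ be compact and subanalytic, and let $Q\subset\R^d$ be a compact convex polytope. Let $\rho(\lambda,x)$ and $\phi(\lambda,x)$ be analytic near $\Lambda\times Q$, with $\nabla_x^2\rho$ positive definite. Then
\[
J(\lambda,P)=\int_{P\cap Q\cap\{\rho(\lambda,\cdot)\le0\}}\phi(\lambda,x)\,dx
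\]
is a subanalytic function of $\lambda\in\Lambda$ and of the polyhedron $P$.
\end{lem}

\begin{proof}
We argue by induction on $d$, the case $d=0$ being trivial. We may cut $\Lambda$ and $Q$ along fine grids and triangulate. By compactness, it then suffices to fix $(\lambda_0,x_0)\in\Lambda\times Q$, and to treat $\lambda$ near $\lambda_0$ and $d$-simplices $P\subset Q$ in a small neighborhood of $x_0$.

\emph{Case 1: $\rho(\lambda_0,x_0)\ne0$.} Then $J=0$ or $J=\int_P\phi$. Pulling back to the standard simplex writes $\int_P\phi$ as the volume of $P$ times a restricted analytic function of $\lambda$ and the vertices.

\emph{Case 2: $\rho=0$ and $\nabla_x\rho\ne0$ at $(\lambda_0,x_0)$.} Given $d+1$ unit vectors, there is a unit vector $v$, orthogonal to none of them, with $\partial_v\rho(\lambda_0,x_0)<0$. By compactness of $(\Sph^{d-1})^{d+1}$, we can find finitely many such $v$ and a constant $c>0$ with the following property: for every simplex, one of them satisfies $|\langle v,\nu\rangle|\ge c$ for all unit facet normals $\nu$. This condition is semi-algebraic in $P$, so we may fix $v$.

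Use orthonormal coordinates $(x',x_d)$ centered at $x_0$, with last axis $v$. Locally $\{\rho\le0\}=\{x_d\ge q(\lambda,x')\}$, where $q$ is analytic and $\nabla^2_{x'}q$ is positive definite. Put $\Theta(\lambda,x',s)=\int_{q(\lambda,x')}^s\phi(\lambda,x',\tau)d\tau$. Each facet of $P$ is the graph of an affine function $\ell$, of slope at most $1/c$, over a simplex $P'\subset\R^{d-1}$. Integrating in $x_d$ gives
\[
J(\lambda,P)=\sum_{\text{facets}}\pm\int_{P'\cap\{q(\lambda,\cdot)-\ell\le0\}}\Theta(\lambda,x',\ell(x'))\,dx',
\]
with sign $+$ for upper facets and $-$ for lower ones. Here $x'$ ranges over a small cube, and $\ell$ over a compact semi-algebraic set of affine functions with bounded slope and small $|\ell(0)|$. The induction hypothesis applies with parameters $(\lambda,\ell)$.

\emph{Case 3: $\rho=0$ and $\nabla_x\rho=0$ at $(\lambda_0,x_0)$.} Let $\bar x(\lambda)$ be the local minimizer of $\rho(\lambda,\cdot)$ near $x_0$, which is analytic in $\lambda$. If $\rho(\lambda,\bar x)\ge0$, then $J=0$. Otherwise put $s=\sqrt{-\rho(\lambda,\bar x)}$ and $x=\bar x+su$. By strong convexity, $u$ stays in a fixed cube on the domain of integration. The constraint becomes
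\[
\tilde\rho(\lambda,s,u):=s^{-2}\big(\rho(\lambda,\bar x+su)-\rho(\lambda,\bar x)\big)-1\le0.
\]
Regard $s$ as an independent small parameter. Then $\tilde\rho$ is analytic, including at $s=0$, and $\nabla_u^2\tilde\rho$ is positive definite. Its only critical point in $u$ is $u=0$, where $\tilde\rho=-1$. So Cases 1 and 2 suffice to prove the lemma for $\tilde\rho$ and the integrand $s^d\phi(\lambda,\bar x+su)$ on that cube. Substituting $s=s(\lambda)$ and the polyhedron $(P-\bar x)/s$ concludes.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sub}]
It suffices to show that $P\mapsto\int_{P\cap A}\phi$ is subanalytic for $A=A_l$ and $\phi=x^\beta f_l$. After cutting along a fine grid, we may assume that $\phi$ is analytic near a closed cube containing $A$. If $A$ is elementary, Lemma \ref{lem:convex} applies.

Suppose that $d=2$ and $A$ is subanalytic. We may take $P$ to be a triangle in the square. By cell decomposition, we may replace $A$ by the band between the graphs of two bounded continuous subanalytic functions $\alpha_-<\alpha_+$ on an interval. Let $\Theta$ be an analytic primitive of $\phi$ in $x_2$. Each endpoint of a vertical section of $P\cap A$ lies on one of the two graphs or on a side of $P$. By cell decomposition with parameters, the $x_1$-axis splits into boundedly many intervals, with endpoints subanalytic in $P$, on each of which this description is fixed.

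Integrating in $x_2$ thus gives a signed sum of terms of two kinds. The first kind is $\int\Theta\,dx_1$ along a segment, which is a restricted analytic function of the two ends of the segment. The second is $\int_s^{s'}\Theta(x_1,\alpha_\pm(x_1))dx_1$. Its integrand is a fixed bounded subanalytic function of one variable, whose Puiseux expansions have no negative exponent. Its primitive is therefore subanalytic.
\end{proof}

\subsection{Proof of the KL inequality}

\begin{proof}[Proof of Theorem \ref{th:KL}]
For $\gamma\in(0,1)$, the function $\Psi$ is definable, tends to $0$ at $0$, and satisfies $\Psi(t)/t\to\infty$. It is therefore increasing and concave near $0$.

By o-minimality, we may assume that $H(X)$ contains an interval $(E_*,E_*+\eta)$, since otherwise the inequality is vacuous for small $\eta$. Denote by $z_1,\ldots,z_M$ the coordinates on $X$. For $0<t<\eta$, let
\[
z(t)=(Y(t),a(t))\quad\text{minimize $(S^2,z_1,\ldots,z_M)$ lexicographically on }X\cap\{H=E_*+t\}.
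\]
This point exists by Lemma \ref{lem:X}(i). The curve $z$ is definable. After decreasing $\eta$, it is analytic and the indices of its finite points do not depend on $t$.

\medskip\noindent\emph{Step 1: reduction to a growth estimate.}
By Lemma \ref{lem:X}(ii), $E_*+t'\le H(Y(t'),a(t))$, with equality at $t'=t$. Differentiating in $t'$ gives
\[
1=\sum_i\langle g_i(z(t)),y_i'(t)\rangle .
\]
To each scalar coordinate $y(t)$ of a finite point $y_i(t)$, associate $u=y-y(0^+)$ if $y$ is bounded near $0$, and $u=\varepsilon^{-1}|y|^{-\varepsilon}$ otherwise. In both cases $u\to0$ and $|y'|(1+\|y_i\|^2)^{-(1+\varepsilon)/2}\le|u'|$. Hence
\[
1\le S(z(t))\sum_u|u'(t)| .
\]
It is enough to prove that, for some $\gamma>0$, each of these germs satisfies
\begin{equation}\label{eq:growth}
|u(t)|\le L_k(1/t)^{-2\gamma}\qquad\text{for small }t.
\end{equation}
Indeed, then $u/\Psi\to0$. The quotient $u'/\Psi'$ has a limit by o-minimality, and this limit is $0$ by l'H\^opital's rule. So $S(z(t))\Psi'(t)\ge1$ for small $t$. Since $z(t)$ minimizes $S$ on its level set, the theorem follows.

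Under Assumption \ref{ass:an}, Proposition \ref{prop:sub} shows that $X,H,S$, and hence $z$ and $u$, are subanalytic. Puiseux expansion then gives \eqref{eq:growth} with $k=0$. It remains to prove \eqref{eq:growth} with $k=\kappa$ in general.

\medskip\noindent\emph{Step 2: a basis of logarithms.}
Choose an analytic subanalytic cell of minimal dimension $e$ which contains $z(t)$ for small $t$. Identify it with an open subset of $\R^e$ by a coordinate projection. Call \emph{neighborhood} an open subanalytic subset of this cell which contains $z(t)$ for small $t$. By minimality of $e$, every subanalytic set containing the germ of the curve contains a neighborhood, and every subanalytic function is analytic on some neighborhood.

In particular, there is a neighborhood which lies in the closure used to define $X$, and on which the indices of the finite points are constant. In the optimal case it is contained in $X$. In the uniform case, $X$ is defined in it by the equations $m_i=1/N$.

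Let $\mathcal K=\langle a\rangle$ and $r=\rk\mathcal K$. By \eqref{eq:dimA} and Proposition \ref{prop:val}, $r\le\kappa$. Choose positive subanalytic functions $b_1,\ldots,b_r$ of $a$ whose germs along the curve give a basis of the value group of $\mathcal K$. Any positive subanalytic function $b$ of $a$ can be written $b=b_0\prod_{j=1}^rb_j^{q_j}$, with $q_j\in\mathbb Q$, where $b_0$ has a finite positive limit along the curve. On a neighborhood, $b_0$ lies between two positive constants, so $\log b_0$ is subanalytic there, and
\begin{equation}\label{eq:logs}
\log b=\log b_0+\sum_{j=1}^rq_j\log b_j .
\end{equation}

Let $\mathcal O$ be the ring of polynomials in $\log b_1,\ldots,\log b_r$ with subanalytic coefficients, each considered on a small enough neighborhood. Its elements are analytic, and it is stable under partial derivatives. By \eqref{eq:logs} it contains the cell moments, hence $H$ and $S^2$. Define the field of germs
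\[
\mathcal M=\big\langle z,\ \log b_1(a),\ldots,\log b_r(a)\big\rangle\supset\mathcal K .
\]
It contains the germs $u$, the germ $t=H(z(t))-E_*$, and the logarithm of every positive element of $\mathcal K$.

\medskip\noindent\emph{Step 3: $\rk\mathcal M\le r+1$.}
Let $\mathcal I\subset\mathcal O$ be the ideal of functions vanishing at $z(t)$ for small $t$. Choose $\phi_1,\ldots,\phi_q\in\mathcal I$ whose differentials are independent at $z(t)$ for small $t$, with $q$ maximal. These differentials vanish on $z'(t)$, whereas $dH(z'(t))=1$. So $dH,d\phi_1,\ldots,d\phi_q$ are independent along the curve, and $q\le e-1$. We show that $q=e-1$.

Suppose that $q\le e-2$. Cramer's rule gives a vector field $\xi$ with coefficients in $\mathcal O$, nonzero along the curve, such that $\xi H=\xi\phi_1=\cdots=\xi\phi_q=0$ identically. Let $\phi\in\mathcal I$. By maximality of $q$, the differential $d\phi$ lies in the span of the $d\phi_i$ along the curve, so $\xi\phi\in\mathcal I$. Hence $\xi^j\phi\in\mathcal I$ for all $j$.

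The functions $t\mapsto(\xi^j\phi)(z(t))$ are analytic on a common interval $(0,\eta_\phi)$ and vanish near $0$, so they all vanish on this interval. By analyticity we obtain:
\begin{quote}
$(\ast)$ for $\phi\in\mathcal I$ and small $t$, the function $\phi$ vanishes near $z(t)$ on the integral curve of $\xi$ through $z(t)$.
\end{quote}
In the uniform case, this applies to the functions $m_i-1/N$. So, in both cases, the integral curve stays locally in $X\cap\{H=E_*+t\}$.

Consequently $S^2$ has a local minimum on it at $z(t)$. Thus $\xi(S^2)\in\mathcal I$, and $(\ast)$ shows that $S^2$ is locally constant on the integral curve. By lexicographic minimality, $z_1$ then has a local minimum there, and it is locally constant for the same reason. Continuing in this way, all of $z_1,\ldots,z_M$ are locally constant. This contradicts $\xi(z(t))\ne0$.

So $q=e-1$. Write $\phi_i=\Pi_i(z,\log b_1,\ldots,\log b_r)$, where $\Pi_i(z,\ell)$ is polynomial in $\ell\in\R^r$ with analytic subanalytic coefficients. By the chain rule, the $d\Pi_i$ are independent along the curve $(z(t),\log b_1(a(t)),\ldots,\log b_r(a(t)))$. This curve therefore lies in the set where the $\Pi_i$ vanish and have independent differentials. That set is a subanalytic manifold of dimension $e+r-(e-1)=r+1$, and Proposition \ref{prop:val} gives $\rk\mathcal M\le r+1$.

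\medskip\noindent\emph{Step 4: counting scales.}
Say that two germs tending to $+\infty$ have the same \emph{scale} if each is bounded by a power of the other. Scales of definable germs are totally ordered, and $\log\zeta$ has a smaller scale than $\zeta$. Consider a nontrivial product of rational powers of germs of distinct scales. Either this product or its inverse has the largest scale that occurs with a nonzero exponent.

Two consequences follow. First, $\mathcal K$ has $s\le r$ scales. Second, by Step 3, $\mathcal M$ has at most one scale that is not represented in $\mathcal K$.

If $s=0$, set $\zeta_0=1/t$, which represents the only scale of $\mathcal M$. If $s\ge1$, let $\zeta_1,\ldots,\zeta_s\in\mathcal K$ represent the scales of $\mathcal K$ in increasing order, and set $\zeta_0=\log\zeta_1\in\mathcal M$. In both cases the scales of $\mathcal M$ are exactly those of $\zeta_0,\ldots,\zeta_s$, in increasing order.

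For $j\ge1$, the germ $\log\zeta_j$ belongs to $\mathcal M$ and has a smaller scale than $\zeta_j$. So $\log\zeta_j\le\zeta_{j-1}^C$. Also $1/t\le\zeta_s^C$, because $t\in\mathcal M$. Taking logarithms $s$ times gives $L_s(1/t)\le\zeta_0^C$. Finally, if $u\ne0$, then $1/|u|\in\mathcal M$ tends to $+\infty$, so $\zeta_0\le|u|^{-C}$. Since $s\le\kappa$,
\[
L_\kappa(1/t)\le L_s(1/t)\le|u|^{-C}.
\]
This is \eqref{eq:growth}.
\end{proof}

\section{Beyond polynomial rates}\label{sec:slow}

We now prove Theorem \ref{th:slow}. For an ellipsoid with enough symmetry, the two-point losses have a sphere of critical points. A small perturbation of the ellipsoid lets us prescribe the loss along this sphere, and we choose it to have a very flat ridge or valley.

\subsection{Prescribing the two-point losses}

Fix $3\le m\le d$ and write $x=(x',x'')\in\R^m\times\R^{d-m}$. Coordinates on $\Sph^{m-1}$ are numbered from $0$ to $m-1$, and the \emph{pole} is $(0,\ldots,0,1)$. Let $\mathcal Z_p$ be the vector space of functions on $\Sph^{m-1}$ of the form
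\begin{equation}\label{eq:Z}
\Phi(\theta)=\int_{\R^{d-m}}\int_{\Sph^{m-1}\cap\theta^\perp}s(\omega,v)\,d\omega\,dv,
\end{equation}
where $s$ is semi-algebraic, $\mathcal C^p$, compactly supported, even in $\omega$ and even in $v$. The variable $v$ is absent if $m=d$.

The inner integral is the spherical Radon transform. It commutes with rotations, so $\mathcal Z_p\subset\mathcal C^p$, and $\Omega_{ij}=\theta_i\partial_j-\theta_j\partial_i$ maps $\mathcal Z_{p+1}$ into $\mathcal Z_p$. Multiplying by a fixed bump function of $v$ shows that $\mathcal Z_p$ contains the transform of every even semi-algebraic $\mathcal C^p$ function of $\omega$. In particular it contains the even polynomials, because the transform multiplies each even spherical harmonic by a nonzero constant \cite[Section 3.4]{Groemer}.

Put $h(\theta)=\int|\langle x',\theta\rangle|d\mu(x)$. We describe a configuration $Y=(z+y,z-y)$ with $y'\ne0$ by the variables
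\[
\theta=y'/\|y'\|,\qquad u=\big(\|y'\|-h(\theta),\ y'',\ z\big).
\]

\begin{lem}\label{lem:body}
Let $p\ge2$ and $\Phi\in\mathcal Z_{p+2}$. There is a semi-algebraic convex body $K$, with $\mathcal C^p$ boundary of positive curvature, invariant under $x'\mapsto-x'$ and under $x''\mapsto-x''$, whose uniform probability measure has the following properties.
\begin{enumerate}
\item[(i)] $h=\alpha-\beta\Phi$ for some constants $\alpha,\beta>0$.
\item[(ii)] Each $E\in\{G_2,F_2\}$ is $\mathcal C^2$ near $\{u=0\}$. Moreover $E(\theta,0)=\mathrm{const}-\frac12h(\theta)^2$, $\nabla_uE(\theta,0)=0$, and $\nabla_u^2E(\theta,0)$ is positive definite.
\end{enumerate}
\end{lem}

\begin{proof}
Let $s$ represent $\Phi$ in \eqref{eq:Z}, and put $\tilde s=\frac12(\Delta_\omega+m-1)s$, which is semi-algebraic and $\mathcal C^p$. The operator $\Delta_\omega+m-1$ annihilates $\langle\omega,\theta\rangle$. Green's formula on the two hemispheres therefore gives the classical identity (see \cite{GW})
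\[
\int_{\R^{d-m}}\int_{\Sph^{m-1}}|\langle\omega,\theta\rangle|\,\tilde s(\omega,v)\,d\omega\,dv=\Phi(\theta).
\]
Write $x=r(\omega,v)$ with $r>0$, so that $dx=r^{d-1}dr\,d\omega\,dv$. Let $K_\epsilon$ be the closure of the set
\[
\big\{r(\omega,v):\ r^{d+1}\le(1+4\|v\|^2)^{-(d+1)/2}-\epsilon\,\tilde s(\omega,v)\big\}.
\]
Then $K_0$ is the ellipsoid $\{\|x'\|^2+4\|x''\|^2\le1\}$. Since $\tilde s$ has compact support, $\partial K_\epsilon$ tends to $\partial K_0$ in the $\mathcal C^p$ sense. So $K_\epsilon$ has the required shape for small $\epsilon>0$. Integrating in $r$ gives
\[
\int_{K_\epsilon}|\langle x',\theta\rangle|dx=\int_{K_0}|\langle x',\theta\rangle|dx-\frac{\epsilon}{d+1}\Phi(\theta).
\]
The first term on the right does not depend on $\theta$, which proves (i).

By central symmetry, $\mu$ is centered and the hyperplane $y^\perp$ halves it. Up to the constant $\frac12\int\|x\|^2d\mu$, we thus have
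\[
G_2=\frac{\|y\|^2+\|z\|^2}2-\int|\langle x-z,y\rangle|d\mu,\qquad
F_2=\frac{\|y\|^2+\|z\|^2}2-\int|\langle x,y\rangle|d\mu .
\]
Both are even in $z$, and even in $y''$ when $z=0$. When $z=0$ and $y''=0$, both equal $\frac12\|y'\|^2-\|y'\|h(\theta)$. This gives the value and the gradient in (ii).

The second derivatives of $(y,b)\mapsto\int_{K_\epsilon}|\langle x,y\rangle-b|dx$ are $2/\|y\|$ times integrals of polynomials over $K_\epsilon\cap\{\langle x,y\rangle=b\}$. They are continuous in $(y,b,\epsilon)$ as long as this hyperplane meets the interior of the body. So $E$ is $\mathcal C^2$ near $\{u=0\}$, and it suffices to check positivity at $\epsilon=0$.

A coordinate of a uniform point in the unit ball has density $p_0(1-t^2)^{(d-1)/2}$, where $p_0$ is a normalizing constant. Its mean absolute value is $h_0=2p_0/(d+1)$. For $\epsilon=0$ we have $\int|\langle x,y\rangle|d\mu=h_0(\|y'\|^2+\|y''\|^2/4)^{1/2}$. The Hessian in $u$ is block diagonal, with first blocks $1$ and $\frac34\mathrm{Id}$. The last block is $\mathrm{Id}$ for $F_2$, and $\mathrm{Id}-2p_0h_0(\theta,0)(\theta,0)^\top$ for $G_2$.

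The Wallis integrals $I_d=\int_{-\pi/2}^{\pi/2}\cos^d t\,dt$ satisfy $I_d=1/p_0$ and $I_d^2\ge I_dI_{d+1}=2\pi/(d+1)$. Hence $2p_0h_0=4p_0^2/(d+1)\le2/\pi<1$.
\end{proof}

\subsection{Logarithmic convergence in dimension three and above}

\begin{proof}[Proof of Theorem \ref{th:slow}(i)]
Take $m=3$, a large integer $q$, and $\lambda=2q-2$. The function $(1-\omega_1^2)^{q-1/2}$ is semi-algebraic and $\mathcal C^{2q-2}$ on $\Sph^2$. Its spherical Radon transform is $\psi(\theta_1)$, where
\[
\psi(t)=\int_0^{2\pi}\big(1-(1-t^2)\cos^2\varphi\big)^{q-1/2}d\varphi
=2\pi\,{}_2F_1\big(\tfrac12-q,\tfrac12;1;1-t^2\big).
\]
By \cite[15.3.11]{AS}, $\psi(t)=A(t^2)+t^{2q}B(t^2)\log t^2$ near $0$, with $A,B$ analytic and $B(0)\ne0$. The function $\Omega_{01}^2[\psi(\theta_1)]=\theta_0^2\psi''(\theta_1)-\theta_1\psi'(\theta_1)$ belongs to $\mathcal Z_{p+2}$. Multiplying it by a constant and adding an even polynomial, we obtain $\Phi\in\mathcal Z_{p+2}$ such that, near the pole,
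\[
\Phi=-\theta_1^\lambda w+\theta_1^{\lambda+2}(A_1+B_1\log\theta_1^2),\qquad w:=1+\theta_0^2\log\theta_1^2,
\]
with $A_1,B_1$ analytic in $(\theta_0,\theta_1)$. Let $K$ be given by Lemma \ref{lem:body}.

Consider $Y=(y,-y)$ with $y''=0$. Both algorithms send it to $(y^+,-y^+)$, where
\[
y^+=\int\operatorname{sign}\langle x',\theta\rangle\,x\,d\mu=\big(h(\theta)\theta+\nabla_{\Sph}h(\theta),\,0\big).
\]
So $\theta^+$ is the normalization of $\theta-\tau\nabla_{\Sph}\Phi$, with $\tau=\beta/h(\theta)\asymp1$. For $i=0,1$, the $i$-th component of the spherical gradient is $\partial_i\Phi-\theta_i(\theta_0\partial_0\Phi+\theta_1\partial_1\Phi)$.

Let $\Sigma=\{0<\theta_0<\delta,\ \theta_1>0,\ \theta_2>0,\ |w|\le\frac12\}$. On $\Sigma$,
\begin{equation}\label{eq:strip}
e^{-3/(4\theta_0^2)}\le\theta_1\le e^{-1/(4\theta_0^2)}.
\end{equation}
Write $o(1)$ for terms tending to $0$ with $\delta$, uniformly on $\Sigma$. Direct differentiation gives
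\[
\partial_0\Phi=(2(1-w)+o(1))\,\theta_1^\lambda/\theta_0,\qquad
\partial_1\Phi=-(\lambda w+o(1))\,\theta_1^{\lambda-1}.
\]
The normalizing factor is $1+O(\theta_1^{2\lambda-2})$. Using \eqref{eq:strip}, we get
\begin{align*}
\theta_0^+-\theta_0&=-\tau\,(2(1-w)+o(1))\,\theta_1^\lambda/\theta_0,\\
\theta_1^+-\theta_1&=\tau\,(\lambda w+o(1))\,\theta_1^{\lambda-1},\\
w^+-w&=\tau\,(2\lambda w+o(1))\,\theta_0^2\theta_1^{\lambda-2}.
\end{align*}
Fix $\delta$ small. An orbit can then leave $\Sigma$ only through $w>\frac12$ or $w<-\frac12$. A point with $w=\pm\frac12$ leaves through the corresponding side at the next step.

Consider the arc $\Sigma\cap\{\theta_0=\delta/2\}$. An orbit whose first exit is through $w>\frac12$ satisfies $w>-\frac12$ until then. By continuity, nearby orbits also exit first through $w>\frac12$. The same holds for the other side. The two kinds of initial points thus form disjoint open subsets of the arc, each containing an endpoint. By connectedness, some orbit $(\theta^n)$ stays in $\Sigma$ forever. We choose $\|y\|$ small at time $0$, so that $Y_0\in K^2$.

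Along this orbit $\theta_0^n$ decreases. Its limit is $0$, since otherwise \eqref{eq:strip} would bound its decrements from below. So $\theta^n$ tends to the pole, and $Y_n$ tends to the corresponding configuration $Y^*$ with $u=0$. Since $\theta_1^+\ge\theta_1-\theta_1^2$, we have $1/\theta_1^+\le1/\theta_1+2$, and so $\theta_1^n\ge c/n$. By \eqref{eq:strip}, $\|Y_n-Y^*\|\ge c\,\theta_0^n\ge c(\log n)^{-1/2}$ for large $n$.
\end{proof}

\subsection{Iterated logarithms from an open set of initializations}

To build an attracting valley, we need exact multiples of squared logarithms.

\begin{lem}\label{lem:logs}
Let $m\ge4$ be even and $d\ge m+2$. Fix integers $p,l\ge0$ and indices $i\ne j$. For every large enough integer $q$ with $q+l$ even,
\[
\theta_i^l\,\theta_j^q\,(\log\theta_j^2)^r\in\mathcal Z_p,\qquad r=0,1,2.
\]
\end{lem}

\begin{proof}
Suppose first that $l=0$. Put $\nu=m/2-1$ and $\xi=1-\theta_j^2$. The spherical Radon transform of a function $\sigma(\omega_j^2)$ is a positive constant times
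\[
2\int_0^1\sigma(\xi\tau^2)(1-\tau^2)^{\nu-1}d\tau
=\xi^{1/2-\nu}\int_0^\xi\sigma(\zeta)\zeta^{-1/2}(\xi-\zeta)^{\nu-1}d\zeta .
\]
Let $\psi(\xi)=(1-\xi)^{q/2}\log^r(1-\xi)$, and take
\[
\sigma(\zeta)=\zeta^{1/2}\frac{d^\nu}{d\zeta^\nu}\big[\zeta^{\nu-1/2}\psi(\zeta)\big].
\]
By Taylor's formula with integral remainder, the preceding integral expression equals $(\nu-1)!\,\psi(\xi)$. Put $w=1-\omega_j^2$. By Leibniz's rule, $\sigma(\omega_j^2)$ is $w^{q/2-\nu}$ times a polynomial in $w$ and $\log w$, of degree at most $2$ in $\log w$.

We produce these logarithms by integrating in $v$. Let $\chi:\R\to[0,1]$ be semi-algebraic and $\mathcal C^{p+1}$, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. For $0<w\le1$ and $t\in\R$, set
\[
\ell_0(t)=\tfrac12\chi'(|t|),\qquad
\ell_1(w,t)=\frac{(w-1)\ell_0(t)}{1+(w-1)\chi(|t|)}.
\]
Then $\int\ell_0\,dt=1$ and $\int\ell_1\,dt=\log w$. In $\sigma$, replace each $(\log w)^{r'}$, $0\le r'\le2$, by
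\[
\ell_1(w,v_1)\cdots\ell_1(w,v_{r'})\,\ell_0(v_{r'+1})\cdots\ell_0(v_{d-m}).
\]
The resulting function $s(\omega,v)$ is semi-algebraic, compactly supported, even in $\omega$ and in $v$, and $\int s\,dv=\sigma(\omega_j^2)$. The denominator of $\ell_1$ is at least $w$, so the derivatives of $s$ of order at most $p$ are $O(w^{q/2-\nu-2-p})$. For large $q$, its extension by zero at $w=0$ is $\mathcal C^p$. This settles the case $l=0$, for every $p$.

We continue by induction on $l$, for all $p$ at once. The function $t^q(\log t^2)^r$ has a primitive $\varphi$ which is a linear combination of the $t^{q+1}(\log t^2)^{r'}$ with $r'\le r$. The identity
\[
\theta_i^{l+1}\varphi'(\theta_j)=\Omega_{ij}\big[\theta_i^l\varphi(\theta_j)\big]+l\,\theta_i^{l-1}\theta_j\varphi(\theta_j)
\]
then gives the result for $l+1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:slow}(ii)]
In this proof, $k=2\lfloor d/2\rfloor-4$ and $m=k+2$. For a large integer $\lambda$, put $b=k\lambda+2$ and
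\[
e_j=\theta_j^\lambda\big(1+\theta_{j-1}^2\log\theta_j^2\big)\quad(1\le j\le k),\qquad
\Phi=\|e\|^2+\theta_k^{2b}.
\]
Expanding the squares and using Lemma \ref{lem:logs} shows that $\Phi\in\mathcal Z_{p+2}$. Let $K$ be given by Lemma \ref{lem:body}. Let $Y^*$ be the configuration with $\theta$ at the pole and $u=0$. Its points are the barycenters of two halves of $K$, so they are interior to $K$.

We use $(\theta_0,\ldots,\theta_k,u)$ as coordinates on a small open neighborhood $U\subset K^2$ of $Y^*$, and put $\mathcal E=E-E(Y^*)$. By Lemma \ref{lem:body}, $\mathcal E(\theta,0)=\beta\Phi(\alpha-\beta\Phi/2)$, and on $U$,
\begin{equation}\label{eq:comp}
\mathcal E\asymp\Phi+\|u\|^2,\qquad\|\nabla\mathcal E\|\asymp\|\nabla\Phi\|+\|u\|.
\end{equation}
For the second estimate, note that $\|\nabla_u\mathcal E\|\asymp\|u\|$ and $\nabla_\theta\mathcal E=\beta h\nabla\Phi+O(\|u\|)$. In particular, $Y^*$ is a local minimizer.

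Let $Y^+$ be the Lloyd iterate of $Y\in U$, and $\Delta=\|Y^+-Y\|$. The gradient of $E$ in $y_i$ is $y_i-y_i^+$ times the mass of the cell, and both masses exceed $1/4$ on $U$. Also $\|\nabla\Phi\|\le C\sqrt\Phi$, since $e$ is $\mathcal C^1$. Together with \eqref{eq:descent}, this gives
\begin{equation}\label{eq:step}
\Delta\asymp\|\nabla\mathcal E\|\le C\sqrt{\mathcal E},\qquad
\mathcal E(Y)-\mathcal E(Y^+)\ge c\,\|\nabla\mathcal E(Y)\|\,\Delta .
\end{equation}
Fix $C_1$ with $\mathcal E\le C_1(\Phi+\|u\|^2)$ on $U$. For small $\delta>0$, define the open set
\[
\mathcal R=\big\{Y\in U:\ 0<\theta_k<\theta_j\text{ for }j<k,\quad\mathcal E<4C_1\theta_k^{2b},\quad\mathcal E<\delta\big\}.
\]
It is nonempty: take $u=0$, $\theta_0>0$ small and $\theta_j=\exp(-1/(2\theta_{j-1}^2))$, so that $e=0$. In the next two paragraphs, constants do not depend on $\delta$.

\medskip\noindent\emph{Estimates on $\mathcal R$.}
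By \eqref{eq:comp}, $\theta_k^{2b}\le C\delta$ and $\|e\|+\|u\|\le C\theta_k^b$. Hence $|1+\theta_{j-1}^2\log\theta_j^2|\le C\theta_k^{b-\lambda}$. For small $\delta$ we obtain
\begin{equation}\label{eq:tower}
\tfrac12\le\theta_{j-1}^2\log(\theta_j^{-2})\le\tfrac32,\qquad1\le j\le k.
\end{equation}
By downward induction on $j$, the set $\mathcal R$ shrinks to $Y^*$ as $\delta\to0$, and $\theta_{j-1}\ge4\theta_j$ on $\mathcal R$ for small $\delta$.

The Jacobian matrix of $e$ with respect to $(\theta_0,\ldots,\theta_{k-1})$ is triangular and bounded. Its diagonal entries are $2\theta_j^\lambda\theta_{j-1}\log\theta_j^2$, of absolute value at least $\theta_k^\lambda$ by \eqref{eq:tower}. So its inverse has norm at most $C\theta_k^{-k\lambda}$. The term $\theta_k^{2b}$ does not depend on these variables, and therefore
\begin{equation}\label{eq:gradlow}
\|\nabla\Phi\|\ge c\,\theta_k^{k\lambda}\|e\|\qquad\text{on }\mathcal R.
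\end{equation}

\medskip\noindent\emph{The set $\mathcal R$ is invariant.}
Let $Y\in\mathcal R$. By \eqref{eq:step}, $\Delta\le C\theta_k^b$. For small $\delta$ it follows that $Y^+\in U$, that $0<\theta_k^+<\theta_j^+$ for $j<k$, and that $(\theta_k^+)^{2b}\ge\frac12\theta_k^{2b}$. Also $\mathcal E(Y^+)\le\mathcal E(Y)<\delta$. If $\mathcal E(Y)<2C_1\theta_k^{2b}$, this already shows that $Y^+\in\mathcal R$.

Otherwise $\|e\|^2+\|u\|^2\ge\theta_k^{2b}$. Then \eqref{eq:comp} and \eqref{eq:gradlow} give $\|\nabla\mathcal E\|\ge c\theta_k^{k\lambda+b}=c\theta_k^{2b-2}$. By \eqref{eq:step}, $\mathcal E$ decreases by at least $c\theta_k^{2b-2}\Delta$, while $4C_1\theta_k^{2b}$ changes by at most $C\theta_k^{2b-1}\Delta$. For small $\delta$ the first quantity dominates, so again $Y^+\in\mathcal R$.

\medskip\noindent\emph{The rate.}
Let $Y_0\in\mathcal R$. By Theorem \ref{th:opt} or \ref{th:unif}, the sequence converges. By \eqref{eq:step} and \eqref{eq:comp}, $u=0$ and $\nabla\Phi=0$ at its limit. If $\theta_k>0$ there, \eqref{eq:gradlow} would give $e=0$, and then $\partial_k\Phi=2b\theta_k^{2b-1}\ne0$. So $\theta_k^n\to0$, and $Y_n\to Y^*$ by \eqref{eq:tower}.

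Finally, $\theta_k^+\ge\theta_k-\theta_k^2$ gives $\theta_k^n\ge c/n$. By \eqref{eq:tower}, $\theta_{j-1}^{-2}\le2\log(\theta_j^{-2})$. Applying this $k$ times yields $(\theta_0^n)^{-2}\le CL_k(n)$ for large $n$. Hence $\|Y_n-Y^*\|\ge c\,\theta_0^n\ge cL_k(n)^{-1/2}$.
\end{proof}

\begin{rem}
In these examples, a KL inequality at $Y^*$ with desingularizing function $CL_j(1/t)^{-\gamma}$ would give the rate $O(L_j(n)^{-\gamma})$, by the proof of Lemma \ref{lem:length}. So $G_2$ and $F_2$ need not have a desingularizing function of power type when $d\ge3$, nor one of the form $C(\log(1/t))^{-\gamma}$ when $d\ge6$. These are the two possibilities discussed in \cite[Section 4.2.4]{PCP}.
\end{rem}

\section{Conclusion}

For subanalytic densities with finite second moment, the measures produced by Lloyd's algorithms converge without any condition on the support. The atoms that keep a positive mass converge at a polynomial rate for the usual piecewise analytic densities. In general they converge at an iterated logarithmic rate, whose depth is bounded in terms of $N$ and $d$ only. For two points this depth is optimal up to an additive constant. We have not determined how the optimal depth depends on $N$, nor whether points whose Voronoi mass tends to zero can keep moving in a bounded region without converging.

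\end{document}
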